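\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\hfill\framebox[2mm]{}\medskip}
\newcommand{\wE}{w\mbox{-}E}
\begin{document}
\parindent 16pt
\title{\Large\bf Non-Conflicting Ordering Cones and Weak Acyclicity of Inductive Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\begin{minipage}{124mm}
{\bf Abstract}\ \ Suppose that the steps of an inductive limit
$(E,\xi)={\rm ind}(E_n,\xi_n)$ are ordered by non-conflicting solid
cones. Qiu proved that a countably compact subset of $(E_1,\xi_1)$
has a point which is weakly efficient for all the cones at once. We
ask when compactness in the limit topology is enough. If $E$
satisfies Retakh's condition $(M_0)$, every weakly countably compact
subset of $E$ has such a point, even when it lies in no step. For
(LB)-spaces the converse holds: existence for all defining sequences
is equivalent to $(M_0)$, that is, to weak acyclicity. The
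counterexamples use closed cones and compact convex subsets of the
first step. The same characterization holds for global proper
efficiency. In a co-echelon space of order $\infty$ with its usual
steps, existence holds exactly when the weights are regularly
decreasing.\\

{\bf MR(2020) Subject Classification} 46A13, 46A45, 46M18, 90C29, 90C48
\end{minipage}
\end{center}
\vskip 1cm

\section*{\large\bf 1 \ \ Introduction}

All vector spaces in this paper are real, and $X^*$ is the dual of a
locally convex space $X$. An ordering cone is a convex cone $S$ with
$S\cap(-S)=\{0\}$. It is solid if it has interior points. For a
linear functional $g$ and a set $D$ we put $|g|_D=\sup_{x\in
D}|g(x)|$, and we write $g(D)>0$ if $g$ is positive at each point of
$D$. The meaning of $g(D)\geq0$ is analogous.

Throughout, $(E,\xi)={\rm ind}(E_n,\xi_n)$ is a Hausdorff inductive
limit of a strictly increasing sequence of nonzero locally convex
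spaces. We call $(E_n)$ a defining sequence of $E$ and its members
the steps. A bar denotes closure in $\xi$, and
$\sigma=\sigma(E,E^*)$. The limit is regular if each bounded set is
contained and bounded in a step. It is an (LB)-space if the steps are
Banach spaces, and an (LF)-space if they are Fr\'echet spaces.
Defining sequences of such spaces are understood to consist of Banach
spaces and Fr\'echet spaces, respectively.

Let $S_n$ be a convex cone in $E_n$ for each $n$. Following Qiu [1],
we call $(S_n)$ non-conflicting if
$$-S_j\not\subset{\rm cl}_{\xi_n}(S_1+\cdots+S_n)\qquad(1\leq j\leq n).$$
When the $S_n$ are solid ordering cones, we write $C_n={\rm
int}_{\xi_n}S_n$ and, for $A\subset E$,
$$\wE_n(A,S_n)=\{a\in A:\ (A-a)\cap(-C_n)=\emptyset\}.$$
The members of $\bigcap_n\wE_n(A,S_n)$ are the lastingly weakly
efficient points of $A$. This notion was introduced in [1] for
$A\subset E_1$.\medskip

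{\bf Definition 1.1}\ \ A set $A\subset E$ is {\sl lastingly
solvable} with respect to $(E_n)$ if it has a lastingly weakly
efficient point for every non-conflicting sequence of solid ordering
cones $S_n\subset E_n$. Feasible sets $A$ are always assumed to be
nonempty.\medskip

In this language, [1, Theorem 2.1] says that countably compact
subsets of $(E_1,\xi_1)$ are lastingly solvable. The limit topology
$\xi$ plays no part in that theorem, although it usually has many
more compact sets than $\xi_1$. This suggests the following problem:
{\sl For which inductive limits is every $\xi$-compact set lastingly
solvable?}

The usual existence theorems do not decide this. They derive
efficiency from a compactness property of the set and a condition on
the cone which refer to the same topology. See Borwein [2],
Sterna-Karwat [3] and Luc [4], and, for recent results on weak
efficiency under cone sequential compactness, Han [5]. In our problem
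$C_n$ is not $\xi$-open and $S_n$ need not be $\xi$-closed. The
answer turns out to be a classical condition of Retakh [6].\medskip

{\bf Definition 1.2}\ \ The sequence $(E_n)$ satisfies {\sl condition
$(M_0)$} if there are absolutely convex 0-neighborhoods $U_n$ in
$E_n$, with $U_n\subset U_{n+1}$, such that for each $n$ there is
$r=r(n)\geq n$ with the following property: for every $s\geq r$, each
$h\in E_r^*$ is a uniform limit on $U_n$ of members of
$E_s^*$.\medskip

Clearly $r(n)$ may be replaced by any larger index. Strict inductive
limits and (LB)-spaces with reflexive steps satisfy $(M_0)$. For
(LF)-spaces, the Palamodov--Retakh theorem identifies $(M_0)$ with
weak acyclicity, which amounts to the surjectivity of
$$\prod_nE_n^*\rightarrow\prod_nE_n^*,\qquad
(h_n)\mapsto(h_n-h_{n+1}|_{E_n});$$
see [6--9]. Only Definition 1.2 is used below.

In Section 2 we prove that under $(M_0)$ every weakly countably
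compact subset of $E$ is lastingly solvable. No regularity or
completeness is needed. In Section 3 we prove our main result,
Theorem 3.2: {\sl an (LB)-space is weakly acyclic if and only if its
compact sets are lastingly solvable with respect to every defining
sequence.} We also give a condition under which it suffices to test
one defining sequence. Section 4 treats proper efficiency and
co-echelon spaces, and shows that the characterization does not
extend to (LF)-spaces.

\section*{\large\bf 2 \ \ Condition $(M_0)$ and existence of lastingly weakly efficient points}

We often use the fact that a nonzero linear functional which is
nonnegative on an open set is positive on it. The necessity part of
the first lemma is contained in the proof of [1, Theorem
2.1].\medskip

{\bf Lemma 2.1}\ \ {\sl A sequence $(S_n)$ of solid ordering cones is
non-conflicting if and only if for each $l$ there is $g_l\in E_l^*$
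with $g_l(C_n)>0$ for all $n\leq l$.}\medskip

{\bf Proof}\ \ Let $(S_n)$ be non-conflicting. For each $n\leq l$,
separation gives a member of $E_l^*$ which is nonnegative on
$S_1+\cdots+S_l$ and positive at some point of $S_n$. The sum of
these $l$ functionals serves as $g_l$. Conversely, such a $g_l$ is
nonnegative on ${\rm cl}_{\xi_l}(S_1+\cdots+S_l)$ and negative on
$-C_n$ for $n\leq l$.\eop

Let $(S_n)$ be a non-conflicting sequence of solid ordering cones,
and fix $(g_l)$ as in Lemma 2.1. Choose $e_n\in C_n$ and absolutely
convex 0-neighborhoods $V_n$ in $E_n$ with $e_n+V_n\subset C_n$. Then
$$|g_l|_{V_n}\leq g_l(e_n)\qquad(l\geq n).\eqno{(1)}$$
Fix a free ultrafilter ${\cal U}$ on $\mathbb N$. By (1), the formula
$$f_n(x)=\lim_{l\rightarrow{\cal U}}\frac{g_l(x)}{g_l(e_n)}\qquad(x\in E_n)\eqno{(2)}$$
defines $f_n\in E_n^*$ with $f_n(e_n)=1$.\medskip

{\bf Lemma 2.2}\ \ {\sl {\rm(i)} $f_n(C_j\cap E_n)\geq0$ for all $j$,
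and $f_n(C_j\cap E_n)>0$ for $j\geq n$.

{\rm(ii)} $f_k|_{E_n}=f_k(e_n)f_n$ for $k\geq n$.

{\rm(iii)} If $f_{n+1}(e_n)>0$ for all $n\geq m$, then there is $f\in
E^*$ with $f(C_j)\geq0$ for all $j$ and $f(C_j)>0$ for $j\geq
m$.}\medskip

{\bf Proof}\ \ Nonnegativity follows from (2). For $j\geq n$ the set
$C_j\cap E_n$ is open in $E_n$, which gives the rest of (i). For
(ii), pass to the limit in
$$\frac{g_l(x)}{g_l(e_k)}=\frac{g_l(e_n)}{g_l(e_k)}\cdot\frac{g_l(x)}{g_l(e_n)}.$$
Under the assumption of (iii), part (ii) shows that suitable positive
multiples of $f_m,f_{m+1},\ldots$ extend one another. They define a
functional $f$ which is continuous on each step, hence on $E$. Now
apply (i).\eop

The next lemma collects two standard facts on inductive limits. We
include the proofs for completeness.\medskip

{\bf Lemma 2.3}\ \ {\sl {\rm(i)} Let $O_n$ be absolutely convex
0-neighborhoods in $E_n$ with $O_n\subset O_{n+1}$. Then each bounded
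set $D\subset E$ lies in $m\overline{O_m}$ for some $m$.

{\rm(ii)} Assume $(M_0)$. If $l\geq r(n)$, each $h\in E_l^*$ is a
uniform limit on $U_n$ of members of $E^*$.}\medskip

{\bf Proof}\ \ (i) Otherwise there are $\phi_n\in E^*$ with
$|\phi_n|_{O_n}\leq1$ and $|\phi_n|_D>n$. The seminorm
$\sup_n|\phi_n(\cdot)|$ is finite and continuous on each step, hence
on $E$. But it is unbounded on $D$.

(ii) We use the Mittag-Leffler procedure. We may assume that $l=r(n)$
and $r(n)\leq r(n+1)\leq\cdots$. Given $\varepsilon>0$, put $h_0=h$
and choose successively $h_{j+1}\in E_{r(n+j+1)}^*$ with
$|h_{j+1}-h_j|_{U_{n+j}}\leq2^{-j-1}\varepsilon$. On each $U_k$ a
tail of $(h_j)$ converges uniformly. The limit is therefore a
functional $\phi\in E^*$, and $|\phi-h|_{U_n}\leq\varepsilon$.\eop

We first show that Qiu's theorem remains true for the weak topology
of an arbitrary step.\medskip

{\bf Theorem 2.1}\ \ {\sl If $A$ is a weakly countably compact subset
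of some step $E_r$, then $A$ is lastingly solvable.}\medskip

{\bf Proof}\ \ Let $A_0$ be the set of minimizers of $f_r$ on $A$. It
is nonempty and weakly countably compact in $E_r$, so $g_r$ attains
its minimum over $A_0$ at some $a_0$. Suppose that $b\in A$ and
$a_0-b\in C_j$. By Lemma 2.2(i), $f_r(a_0-b)\geq0$. Hence $b\in A_0$
and $f_r(a_0-b)=0$, which forces $j<r$. But then $g_r(b)<g_r(a_0)$, a
contradiction.\eop

Under $(M_0)$ a compact set need not lie in any step (see Example
4.1), so the next theorem does not reduce to the preceding
one.\medskip

{\bf Theorem 2.2}\ \ {\sl If $(E_n)$ satisfies $(M_0)$, then every
weakly countably compact subset $A$ of $(E,\xi)$ is lastingly
solvable.}\medskip

{\bf Proof}\ \ Put $O_n=U_n\cap(V_1+\cdots+V_n)$. Since $A$ is
bounded, Lemma 2.3(i) gives $m$ with $A-A\subset m\overline{O_m}$. We
claim that there are $q\geq m$ and $f\in E^*$ such that
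$$f(C_j)\geq0\ \ \mbox{for all }j,\qquad
f\big((A-A)\cap C_j\big)>0\ \ \mbox{for }j>q.\eqno{(3)}$$
If $f_{n+1}(e_n)>0$ for all $n\geq m$, this follows from Lemma
2.2(iii) with $q=m$.

Otherwise choose $q\geq m$ with $f_{q+1}(e_q)=0$. Let $j>q$ and
$d\in(A-A)\cap E_j$. By Lemma 2.2(ii), $f_j$ vanishes on $E_q$. Every
$\phi\in E^*$ satisfies $|\phi(d)|\leq m|\phi|_{O_m}$. The set $U_j$
contains $O_m$ and absorbs $d$. Hence, by Lemma 2.3(ii), the same
inequality holds for $g_l$ whenever $l\geq r(j)$. Together with (1)
this gives
$$|g_l(d)|\leq m\,g_l(e_1+\cdots+e_m)\qquad(l\geq r(j)).$$
Dividing by $g_l(e_j)$ and passing to the limit, we obtain
$|f_j(d)|\leq mf_j(e_1+\cdots+e_m)=0$. Thus $d\notin C_j$. So
$(A-A)\cap C_j$ is empty for $j>q$, and (3) holds with $f=0$.

Now fix $l\geq r(q)$ and choose $\phi_i\in E^*$ converging to $g_l$
uniformly on $U_q$. The sequence $(\phi_i)$ is uniformly Cauchy on
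$\overline{U_q}$, hence on $A-A$. For a fixed $b_0\in A$, the
function
$$G(a)=\lim_i\phi_i(a-b_0)\qquad(a\in A)$$
is therefore $\sigma$-continuous on $A$. Moreover,
$$G(a)-G(b)=g_l(a-b)\qquad\mbox{if }a,b\in A\mbox{ and }a-b\in E_q.\eqno{(4)}$$

Let $A_0$ be the set of minimizers of $f$ on $A$, and let $a_0$
minimize $G$ on $A_0$. Both minima are attained by countable
compactness. Suppose that $b\in A$ and $a_0-b\in C_j$. By (3) we have
$b\in A_0$ and $j\leq q$. Then (4) gives $G(b)<G(a_0)$, a
contradiction.\eop

\section*{\large\bf 3 \ \ Necessity of condition $(M_0)$ in (LB)-spaces}

In this section the steps are Banach spaces $(E_n,\|\cdot\|_n)$. We
scale the norms so that the closed unit balls satisfy $B_n\subset
B_{n+1}$, and we write $|g|_n$ for $|g|_{B_n}$. The letter $\tau$
stands for either $\xi$ or $\sigma$.

Since every 0-neighborhood in $E_n$ absorbs $B_n$, one can always
take $U_n=B_n$ in Definition 1.2. By Grothendieck's factorization
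theorem (see [10]), each step of one defining sequence embeds
continuously in some step of any other. It follows that $(M_0)$ does
not depend on the defining sequence. Lasting solvability does depend
on it, and the following notion accounts for this.\medskip

{\bf Definition 3.1}\ \ An index $m$ is a {\sl gap} of $(E_n)$ if
there are $e_n\in E_n$ $(n>m)$ and $\psi_l\in E_l^*$ $(l>m)$ such
that
$$|\psi_l|_m\rightarrow0,\qquad
\psi_l(e_n)\geq\max\{1,|\psi_l|_n\}\quad(m<n\leq l).\eqno{(5)}$$

{\bf Lemma 3.1}\ \ {\sl {\rm(i)} If
$E_{m+1}\not\subset\overline{E_m}$, then $m$ is a gap.

{\rm(ii)} If $E_m$ is norm dense in $E_{m+1}$, then $m$ is not a gap.

{\rm(iii)} If there are no gaps, then every weakly countably compact
subset of $E$ is lastingly solvable.}\medskip

{\bf Proof}\ \ (i) Take $\psi\in E^*$ vanishing on $E_m$ and $e\in
E_{m+1}$ with $\psi(e)=1$. Put $\psi_l=\psi|_{E_l}$ and
$e_n=\max\{1,|\psi|_n\}e$.

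(ii) If (5) held, the functionals $\psi_l/\psi_l(e_{m+1})$ would be
bounded in $E_{m+1}^*$ and would tend to 0 on $E_m$. By density they
would tend to 0 at $e_{m+1}$, which is absurd.

(iii) We use the notation of Section 2, scaling $e_n$ so that
$V_n=B_n$. Suppose that $f_{m+1}(e_m)=0$. Then there are $L(l)\geq l$
with $g_{L(l)}(e_m)/g_{L(l)}(e_{m+1})\rightarrow0$. By (1), the
restrictions $\psi_l$ of $g_{L(l)}/|g_{L(l)}|_{m+1}$ to $E_l$ satisfy
(5), so $m$ is a gap. Hence, if there are no gaps, Lemma 2.2(iii)
gives $f\in E^*$ which is positive on every $C_n$. Any minimizer of
$f$ is lastingly weakly efficient.\eop

The next lemma is a well-known consequence of the Hahn--Banach
theorem.\medskip

{\bf Lemma 3.2}\ \ {\sl Let $s\geq m$ and $h\in E_m^*$. Suppose that
$h(x_k)\rightarrow0$ whenever $x_k\in B_m$ and
$\|x_k\|_s\rightarrow0$. Then $h$ is a uniform limit on $B_m$ of
members of $E_s^*$.}\medskip

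{\bf Proof}\ \ Given $\varepsilon>0$, the assumption yields $c>0$
with $|h(x)|\leq\varepsilon\|x\|_m+c\|x\|_s$ on $E_m$. Extend
$(x,x)\mapsto h(x)$ to a linear functional on $E_m\times E_s$
dominated by $\varepsilon\|x\|_m+c\|y\|_s$. Its second component
$g\in E_s^*$ satisfies $|h-g|_m\leq\varepsilon$.\eop

The construction of sets which are not lastingly solvable starts from
the following hypothesis on $m$ and $\tau$.\medskip

(H)\ \ {\sl For each $l\geq m$ there is a $\tau$-null sequence in
$B_m$ which is not weakly null in $E_l$.}\medskip

{\bf Lemma 3.3}\ \ {\sl Under {\rm(H)} there are a $\tau$-null
sequence $(z_k)$ in $B_m$ and functionals $h_l\in E_l^*$ such that
$\lim_kh_l(z_k)=1$ for every $l\geq m$.}\medskip

{\bf Proof}\ \ For each $j\geq m$ choose a $\tau$-null sequence
$(x^j_k)_k$ in $B_m$ and $h_j\in E_j^*$ such that $\lim_kh_j(x^j_k)$
exists and is nonzero. By a diagonal argument we may assume that all
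the limits $a_{lj}=\lim_kh_l(x^j_k)$ exist. Since
$|a_{lj}|\leq|h_l|_m$ and $a_{ll}\neq0$, the series
$F_l(t)=\sum_{j\geq m}a_{lj}t^j$ defines a nonzero analytic function
on $(-1,1)$. These functions have only countably many zeros
altogether, so there is $t\in(0,1/2)$ with $F_l(t)\neq0$ for all $l$.

Put $z_k=\sum_{j\geq m}t^jx^j_k\in B_m$. The series converges in
$E_m$ uniformly in $k$. Hence $(z_k)$ is $\tau$-null and
$h_l(z_k)\rightarrow F_l(t)$. It remains to divide $h_l$ by
$F_l(t)$.\eop

We shall twice use the following observation.\medskip

(U)\ \ {\sl If $\chi_l\in E_m^*$, $|\chi_l|_m\rightarrow0$ and
$z_k\in B_m$, then along some subsequence of $(z_k)$ the numbers
$\chi_l(z_k)$ converge uniformly in $l$.}\medskip

\noindent Indeed, the sequences $(\chi_l(z_k))_l$ all lie in one
compact subset of $c_0$.\medskip

{\bf Lemma 3.4}\ \ {\sl Assume {\rm(H)}, and let $\overline{B_m}$ be
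a bounded subset of some step $E_r$, $r\geq m$. Then there are
$\tau$-null sequences $(p_k)$ and $(z_k)$, with $(p_k)$ bounded in
$E_m$ and $z_k\in B_m$, and functionals $u_l\in E_l^*$ $(l>m)$ such
that

{\rm(a)} $\sup_l|u_l|_m<\infty$;

{\rm(b)} $\lim_lu_l(p_k)=1$ for each $k$;

{\rm(c)} the limits $\eta_l=\lim_ku_l(z_k)$ exist uniformly in $l$,
and each $\eta_l$ is positive.}\medskip

{\bf Proof}\ \ Take $(z_k)$ and $(h_l)$ from Lemma 3.3.

{\sl Case 1: for every $s\geq r$, $h_r$ is a uniform limit on $B_m$
of members of $E_s^*$.} Choose $u_l\in E_l^*$ with
$|u_l-h_r|_m\leq2^{-l}$. Applying (U) to $u_l-h_r$ and passing to a
subsequence, we obtain (c) with $\eta_l\geq1/2$. We may also assume
that $h_r(z_k)\geq1/2$ for all $k$. Then (a) and (b) hold with
$p_k=z_k/h_r(z_k)$.

{\sl Case 2: the approximation fails for some $s\geq r$.} By Lemma
3.2 there are $x_k\in B_m$ with $\|x_k\|_s\rightarrow0$ and
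$h_r(x_k)\not\rightarrow0$. Put $h=h_r-h_s|_{E_r}$. Then
$h(z_k)\rightarrow0$, and after passing to a subsequence of $(x_k)$
we have $\inf_k|h(x_k)|>0$. Put $p_k=x_k/h(x_k)$, so that $h(p_k)=1$.

The number $R=|h|_{\overline{B_m}}$ is finite and positive. Consider
the absolutely convex set
$$Q=\{\phi|_{E_m}:\ \phi\in E^*,\ |\phi|_m\leq1\}.$$
By the bipolar theorem in $E$, the polar of $Q$ in $E_m$ is
$\overline{B_m}\cap E_m$. By the bipolar theorem in $E_m^*$, the
functional $h|_{E_m}$ therefore lies in the weak$^*$ closure of $RQ$.
So we can choose alternately indices $k_1<k_2<\cdots$ and functionals
$\phi_1,\phi_2,\ldots\in E^*$, with $|\phi_i|_m\leq R$, such that
$$|\phi_l(z_{k_i})|\leq1/i\quad(l<i),\qquad
|\phi_i-h|\leq1/i\ \ \mbox{on }\{p_1,\ldots,p_i,z_{k_1},\ldots,z_{k_i}\}.$$
Here $k_i$ is chosen before $\phi_i$, using the fact that $(z_k)$ is
$\sigma$-null. It follows that $\lim_l\phi_l(p_k)=1$ for each $k$,
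and
$$\sup_l|\phi_l(z_{k_i})|\leq1/i+|h(z_{k_i})|\rightarrow0.$$
Choose $\eta_l>0$ with $\eta_l|h_l|_m\leq2^{-l}$, and put
$u_l=\phi_l|_{E_l}+\eta_lh_l$. Because of this bound, the convergence
$\eta_lh_l(z_k)\rightarrow\eta_l$ is uniform in $l$. Thus (a)--(c)
hold for the subsequence $(z_{k_i})$.\eop

At a gap these functionals can be made positive on open subsets of
all the steps.\medskip

{\bf Lemma 3.5}\ \ {\sl In Lemma 3.4, suppose also that $m$ is a gap,
with $(e_n)$ as in {\rm(5)}. Fix $e\in B_1\setminus\{0\}$. Then in
addition to {\rm(a)--(c)} we can arrange that

{\rm(d)} $u_l(e)\geq1$ for all $l>m$;

{\rm(e)} $u_l(e_n+\frac12B_n)>0$ for $m<n\leq l$.}\medskip

{\bf Proof}\ \ By (a) there is $\phi\in E^*$ with
$u_l(e)+\phi(e)\geq2$ for all $l$. Replace $u_l$ by $u_l+\phi$. This
preserves (a) and (c). Since $\phi(p_k)\rightarrow0$, we recover (b)
by discarding finitely many $p_k$ and dividing the others by
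$1+\phi(p_k)$.

Next choose
$$c_l>2\max_{m<n\leq l}\big(|u_l(e_n)|+|u_l|_n\big),$$
and then $L(l)\geq l$ with
$c_l|\psi_{L(l)}|_m\leq\min\{2^{-l},\eta_l/2\}$. By (5),
$\psi_{L(l)}\geq1/2$ on $e_n+\frac12B_n$ for $m<n\leq l$. Hence the
functionals $u_l+c_l\psi_{L(l)}|_{E_l}$ satisfy (e). They also
satisfy (a), (b) and (d). By (U) they satisfy (c) along a subsequence
of $(z_k)$, the new limits being at least $\eta_l/2$.\eop

Recall that a convex cone $W\subset E_n$ is a dilating cone of $S_n$
if $S_n\setminus\{0\}\subset{\rm int}_{\xi_n}W$. We can now decide
when all $\tau$-compact subsets of $B_m$ are lastingly solvable. The
assumption on $\overline{B_m}$ below is automatic if $E$ is
regular.\medskip

{\bf Theorem 3.1}\ \ {\sl Let $m$ be a gap, let $\overline{B_m}$ be a
bounded subset of some step, and let $\tau\in\{\xi,\sigma\}$. Then
the following are equivalent:

{\rm(i)} every $\tau$-compact subset of $B_m$ is lastingly solvable;

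{\rm(ii)} every $\tau$-compact convex subset of $B_m$ is lastingly
solvable;

{\rm(iii)} every $\tau$-compact subset of $B_m$ is weakly compact in
some step.

\noindent If {\rm(iii)} fails, there are a $\tau$-compact convex set
$A\subset B_m$ and a non-conflicting sequence of norm closed solid
ordering cones $S_n\subset E_n$ such that $\wE_m(A,S_m)=\emptyset$.
These cones can be chosen to have non-conflicting dilating
cones.}\medskip

{\bf Proof}\ \ Theorem 2.1 gives (iii)$\Rightarrow$(i), and
(i)$\Rightarrow$(ii) is trivial. So it suffices to prove the last
assertions.

Let $D\subset B_m$ be $\tau$-compact and weakly compact in no step.
On $D$ the topologies $\tau$ and $\sigma$ agree. By a theorem of
Cascales and Orihuela [11], weakly compact subsets of (LB)-spaces are
weakly sequentially compact. Hence $D$ is sequentially
$\tau$-compact. Let $l\geq m$. By the Eberlein--\v Smulian theorem,
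some sequence $(a_k)$ in $D$ has no subsequence converging weakly in
$E_l$ to a point of $D$. We may assume that $a_k\rightarrow a\in D$
in $\tau$. Then $(a_k-a)/2$ is $\tau$-null, lies in $B_m$, and is not
weakly null in $E_l$. Thus (H) holds, and we may take $p_k$, $z_k$,
$u_l$, $\eta_l$ and $e$ as in Lemma 3.5.

We shall build a staircase which starts at 0, rises at every step,
and returns to 0. This is possible because, by (c), each $u_l$ drops
when one passes to the limit along $(z_k)$.

{\sl Step 1: the cones.} Let $Z$ be the closed linear span in $E_m$
of $e$ and all $p_k$, $z_k$. Since $Z\setminus\{0\}$ is a Lindel\"of
space, there are $\phi_1,\phi_2,\ldots\in E^*$ which separate the
points of $Z$. We may assume that $|\phi_i|_m\leq2^{-i}$. For $x\in
E_m$ put
$$\rho(x)=\inf_{z\in Z}\|x-z\|_m+\sum_i|\phi_i(x)|,\qquad
\gamma(x)=\inf_{l>m}u_l(x).$$
Then $\rho$ is a continuous norm on $E_m$. By dominated convergence,
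$\rho(p_k)\rightarrow0$ and $\rho(z_k)\rightarrow0$. The function
$\gamma$ is superadditive and positively homogeneous, and it is
continuous by (a). Let $M=33+2\rho(e)$ and
$$S=\{x\in E_m:\ \rho(x)\leq M\gamma(x)\}.$$
This is a closed convex cone, and $\gamma$ is positive on
$S\setminus\{0\}$. Each $x$ with $\rho(x)<M\gamma(x)$ is an interior
point of $S$. By (d), $e$ is such a point. Define
\begin{align*}
S_n&=S\cap E_n,&W_n&=\{x\in E_n:\gamma(x)>0\}\cup\{0\}&&(n\leq m),\\
S_n&={\rm cone}(e_n+\tfrac14B_n),&W_n&={\rm cone}(e_n+\tfrac12B_n)&&(n>m).
\end{align*}
For $l>m$ and $n\leq l$, the functional $u_l$ is positive on
$W_n\setminus\{0\}$, by (e) and the definition of $\gamma$. Hence all
these cones are pointed. Each $S_n$ is solid in $E_n$, and $W_n$ is a
dilating cone of it. Each $S_n$ is also closed: for $n>m$ it is
generated by a closed bounded convex set which does not contain 0. By
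Lemma 2.1, both $(S_n)$ and $(W_n)$ are non-conflicting.

{\sl Step 2: two families of directions in $C_m$.} Passing to
subsequences, we may assume that
$$\rho(p_k)\leq2^{-k},\qquad\rho(z_k)\leq2^{-k},\qquad
\sup_l|u_l(z_k)-\eta_l|\leq2^{-k-3}.$$
Put $w_k=z_k-2^{-k}e$. Then $w_{k+1}-w_k=z_{k+1}-z_k+2^{-k-1}e$, and
so
$$\gamma(w_{k+1}-w_k)\geq2^{-k-2},\qquad
\rho(w_{k+1}-w_k)\leq2^{-k-2}(6+2\rho(e)).$$
Therefore
$$w_{k+1}-w_k\in C_m\qquad(k\geq1).\eqno{(6)}$$

Put $x_0=0$ and $x_n=(1-2^{-n})p_n$ for $n\geq1$. For $n\geq0$ let
$d_n=x_{n+1}-x_n$. Then $\rho(d_n)\leq2^{1-n}$, and
$\lim_lu_l(d_n)=2^{-n-1}$ by (b). Thus, for fixed $n$, the inequality
$u_l(d_n)\geq2^{-n-2}$ fails for only finitely many $l$. Since every
$\eta_l$ is positive, there is $t_n>0$ with
$$u_l(d_n)+t_n\eta_l\geq2^{-n-2}\qquad\mbox{for all }l>m.$$
Now $u_l(w_k)\rightarrow\eta_l$ uniformly in $l$, and
$\rho(w_k)\rightarrow0$. So there is $k_n$ with
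$$\gamma(d_n+t_nw_{k_n})\geq2^{-n-3},\qquad
\rho(d_n+t_nw_{k_n})\leq2^{2-n}.$$
As $M>32$, we obtain
$$d_n+t_nw_{k_n}\in C_m\qquad(n\geq0).\eqno{(7)}$$

{\sl Step 3: the staircase.} We have no bound on $t_n$, so we
subdivide the segment from $x_n$ to $x_{n+1}$. Choose an integer
$N_n\geq2^nt_n$, and put $s_n=t_n/N_n$ and $y_{n,i}=x_n+(i/N_n)d_n$.
Define
$$P_n=\{y_{n,i},\ y_{n,i}+s_nw_k:\ 0\leq i\leq N_n,\ k\geq1\},\qquad
P=\bigcup_{n\geq0}P_n.$$
The set $P$ is countable and bounded in $E_m$. Each $P_n$ is a finite
union of $\tau$-convergent sequences together with their limits, so
it is $\tau$-compact. The sequence $(x_n)$ is $\tau$-null, $(w_k)$ is
bounded, and $s_n\leq2^{-n}$. Hence every $\tau$-neighborhood of 0
contains all but finitely many of the sets $P_n$. Since
$0=y_{0,0}\in P$, the set $P$ is $\tau$-compact.

For each $x\in P$ there is $x^+\in P$ with $x^+-x\in C_m$. Indeed, if
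$x=y_{n,i}+s_nw_k$, take $x^+=y_{n,i}+s_nw_{k+1}$ and use (6). If
$x=y_{n,i}$, we may assume that $i<N_n$, because
$y_{n,N_n}=y_{n+1,0}$. Take $x^+=y_{n,i+1}+s_nw_{k_n}$. Then
$x^+-x=(d_n+t_nw_{k_n})/N_n$, which lies in $C_m$ by (7).

{\sl Step 4: a convex set.} Let
$$K=\Big\{\sum_{x\in P}\mu_xx:\ \mu_x\geq0,\ \sum_{x\in P}\mu_x=1\Big\},$$
where the series converge in $E_m$. Every Radon probability measure
on the countable compact space $(P,\tau)$ is given by such a family
$(\mu_x)$. These measures form a weak$^*$ compact set, on which the
barycenter map is continuous into $(E,\sigma)$. So $K$ is convex and
$\sigma$-compact. If $\tau=\xi$, then $K$ is $\xi$-precompact,
because it lies in the closed convex hull of $P$. It is also
complete, being weakly compact. Thus $K$ is $\tau$-compact in both
cases.

Let $y=\sum\mu_xx\in K$, and choose $x$ with $\mu_x>0$. Then
$y'=y+\mu_x(x^+-x)$ belongs to $K$, and $y'-y\in C_m$. Finally, put
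$A=-cK$, where $c>0$ is so small that $A\subset B_m$. For each $a\in
A$ there is $b\in A$ with $b-a\in-C_m$. Hence
$\wE_m(A,S_m)=\emptyset$.\eop

We come to the main result.\medskip

{\bf Theorem 3.2}\ \ {\sl For an (LB)-space $(E,\xi)$ the following
are equivalent:

{\rm(i)} $E$ satisfies $(M_0)$, that is, $E$ is weakly acyclic;

{\rm(ii)} for every defining sequence, every weakly countably compact
subset of $E$ is lastingly solvable;

{\rm(iii)} for every defining sequence, every $\xi$-compact convex
subset of the unit ball of the first step is lastingly solvable.

\noindent If $E$ is regular and $(E_n)$ is a defining sequence with
infinitely many gaps, these conditions are also equivalent to

{\rm(iv)} every $\xi$-compact convex subset of $E$ is lastingly
solvable with respect to $(E_n)$.}\medskip

{\bf Proof}\ \ By Theorem 2.2, (i) implies (ii). Clearly (ii) implies
(iii) and (iv).

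Suppose that (i) fails, and fix a defining sequence $(E_n)$. Then
there is $m$ with the following property: for each $l\geq m$ there
are $s\geq l$ and a member of $E_l^*$ which is not a uniform limit on
$B_m$ of members of $E_s^*$. By Lemma 3.2, (H) holds with $\tau=\xi$.
Take $(z_k)$ and $(h_l)$ from Lemma 3.3. Choose $b\in E_m$ and
$\phi\in E^*$ with $\phi(b)=1$, and put
$$z_k'=c\,(z_k-\phi(z_k)b),$$
where $c>0$ is so small that all $z_k'$ lie in $B_m$. The sequence
$(z_k')$ is $\xi$-null, lies in $\ker\phi$, and satisfies
$h_l(z_k')\rightarrow c$ for all $l\geq m$.

The $\xi$-compact set $D=\{0\}\cup\{z_k':k\geq1\}$ is weakly compact
in no step. For otherwise the weak topology of some $E_l$, $l\geq m$,
would agree with $\sigma$ on $D$, and $h_l(z_k')$ would tend to 0. If
$E$ is regular and $(E_n)$ has infinitely many gaps, we apply Theorem
3.1 at a gap $m'\geq m$ and see that (iv) fails.

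To show that (iii) fails, with no assumption of regularity, define
$T:\ell_1\rightarrow E_m$ by $T\alpha=\sum_k\alpha_kz_k'$. This map
is continuous from $\sigma(\ell_1,c_0)$ to $\sigma$. Hence the image
$B$ of the closed unit ball of $\ell_1$ is $\sigma$-compact, and so
$\xi$-closed. With the quotient norm, $F=T(\ell_1)$ is a Banach space
whose closed unit ball is $B$, and $D\subset B\subset B_m$. Since
$\overline F\subset\ker\phi$, we have $E_m\not\subset\overline F$.
Therefore
$$F\subset E_m\subset E_{m+1}\subset\cdots$$
is a defining sequence of $E$, and its first index is a gap by Lemma
3.1(i). Theorem 3.1, applied at this gap, gives a $\xi$-compact
convex subset of $B$ which is not lastingly solvable.\eop

{\bf Remark 3.1}\ \ The proof detects the failure of $(M_0)$ by a
single null sequence. This parallels the equivalence of acyclicity
and sequential retractivity, which Wengenroth [12] proved for all
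(LF)-spaces. For a fixed defining sequence of a regular (LB)-space,
Lemma 3.1(iii) and Theorem 3.2 settle the cases of no gaps and of
infinitely many gaps. If there is a last gap $m$, Theorem 3.1 applies
to the subsets of $B_m$, but we do not claim a criterion covering all
compact subsets of $E$.

\section*{\large\bf 4 \ \ Lastingly globally properly efficient points and examples}

As in [1, Definition 3.3], a point $a_0\in A$ is lastingly globally
properly efficient if every $S_n$ has a dilating cone $W\subset E_n$
with $(A-a_0)\cap(-W)=\{0\}$. By [1, Theorem 3.1], such a point
exists when $A$ is countably compact in $(E_1,\xi_1)$ and the $S_n$
have non-conflicting dilating cones. For the limit topology we obtain
the following.\medskip

{\bf Theorem 4.1}\ \ {\sl Let $(E_n)$ satisfy $(M_0)$, and let
$S_n\subset E_n$ be nonzero ordering cones with a non-conflicting
sequence $(W_n)$ of dilating cones. Then every weakly countably
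compact set $A\subset E$ has a lastingly globally properly efficient
point. Conversely, if an (LB)-space fails $(M_0)$, this conclusion is
false for some defining sequence, some such cones, and some
$\xi$-compact convex subset of the first step.}\medskip

{\bf Proof}\ \ The first part uses the reduction in [1]. Non-conflict
implies $W_n\neq E_n$. Hence $W_n'={\rm int}_{\xi_n}W_n\cup\{0\}$ is
a solid ordering cone which dilates $S_n$ and has the same
$\xi_n$-closure as $W_n$. Thus $(W_n')$ is non-conflicting. Theorem
2.2 gives $a_0\in A$ with $(A-a_0)\cap(-W_n')=\{0\}$ for all $n$.

For the converse, apply the last part of Theorem 3.1 to the defining
sequence constructed in the proof of Theorem 3.2. The resulting set
has no weakly efficient point for the first cone. Hence it has no
globally properly efficient point for that cone.\eop

Next let $v_1\geq v_2\geq\cdots>0$ be weights on a set $I$, with
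$\inf_Iv_{n+1}/v_n=0$ for every $n$. Write
$\ell_p(v_n)=\{x:v_nx\in\ell_p(I)\}$, and define $c_0(v_n)$ in the
same way. Following Bierstedt, Meise and Summers [13], the weights
are called regularly decreasing if for each $n$ there is $r\geq n$
such that, for all $J\subset I$ and $s\geq r$,
$$\inf_Jv_r/v_n>0\quad\mbox{implies}\quad\inf_Jv_s/v_n>0.$$

{\bf Theorem 4.2}\ \ {\sl {\rm(i)} Let $E_n=c_0(v_n)$, or let
$E_n=\ell_p(v_n)$ with $1\leq p<\infty$. Then every weakly compact
subset of $E$ is lastingly solvable.

{\rm(ii)} Let $E_n=\ell_\infty(v_n)$. If the weights are regularly
decreasing, every weakly compact subset of $E$ is lastingly solvable.
If they are not, some compact convex subset of $E$ is not lastingly
solvable.}\medskip

{\bf Proof}\ \ In (i) each step is dense in the next, so Lemma 3.1
applies.

In (ii) the balls $B_n$ are closed under pointwise convergence, so
$E$ is regular by Lemma 2.3(i). Every index $m$ is a gap. Indeed,
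choose $i_l\in I$ with $v_{m+1}(i_l)/v_m(i_l)\rightarrow0$. Then (5)
holds with $e_n=1/v_n$ and $\psi_l(x)=v_{m+1}(i_l)x(i_l)$. By Theorem
3.2, it remains to see that $(M_0)$ holds exactly when the weights
are regularly decreasing. This is known (compare [8]), and we give
the short argument.

Suppose that the weights are regularly decreasing, and let $r$
correspond to $n$. Given $s\geq r$ and $\varepsilon>0$, there is
$\delta>0$ with $v_s\geq\delta v_n$ on the set where
$v_r\geq\varepsilon v_n$. Hence
$\|x\|_r\leq\max\{\varepsilon,\|x\|_s/\delta\}$ for $x\in B_n$. Now
Lemma 3.2 gives $(M_0)$.

Suppose that they are not. Then there is $n$ such that for each
$r\geq n$ we can find $s\geq r$ and distinct points $i_j\in I$ with
$\inf_jv_r(i_j)/v_n(i_j)>0$ and $v_s(i_j)/v_n(i_j)\rightarrow0$. Let
$x_k$ equal $1/v_n$ on $\{i_j:j\geq k\}$ and 0 elsewhere. Put
$h(x)=\lim_{j\rightarrow{\cal U}}v_n(i_j)x(i_j)$. Then $h\in E_r^*$,
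$x_k\in B_n$, $h(x_k)=1$ and $\|x_k\|_s\rightarrow0$. So
$|h-g|_n\geq1$ for all $g\in E_s^*$, and $(M_0)$ fails.\eop

{\bf Example 4.1}\ \ Let $I=\mathbb N\times\mathbb N$. Put
$v_n(i,j)=1/j$ for $i<n$ and $v_n(i,j)=1$ for $i\geq n$. Weights of
this kind go back to K\"othe [14, \S31.6]. They are not regularly
decreasing, so for the steps $\ell_\infty(v_n)$ some compact convex
set is not lastingly solvable.

For the steps $c_0(v_n)$, condition $(M_0)$ holds, because the
finitely supported functionals are norm dense in every $E_n^*$. Let
$\chi_i$ be the characteristic function of the $i$th row. Then
$\chi_i\in E_{i+1}\setminus E_i$. Its finite truncations lie in $B_1$
and converge to it in $E_{i+1}$, so $\chi_i$ belongs to the bounded
set $\overline{B_1}$. Hence $\{0\}\cup\{\chi_i/i:i\geq1\}$ is compact
and lies in no step. Thus the conditions of Theorem 3.2 do not force
compact sets to lie in a step.

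For the steps $\ell_1(v_n)$, condition $(M_0)$ fails. Indeed, the
unit vectors of the $r$th row lie in $B_1$ and tend to 0 in
$E_{r+1}$, while summation over that row belongs to $E_r^*$. So all
compact sets are lastingly solvable for these steps, by Theorem
4.2(i), but not for some other defining sequence of the same space.
Thus the words ``for every defining sequence'' cannot be omitted from
Theorem 3.2.\medskip

{\bf Example 4.2}\ \ The implication (ii)$\Rightarrow$(i) of Theorem
3.2 is false for (LF)-spaces. Let
$$E_n=(\ell_2)^{n-1}\times\ell_1\times\ell_1\times\cdots.$$
Any 0-neighborhood $U_1$ in $E_1$ contains the $r$th factor for all
large $r$. Summation on that factor belongs to $E_r^*$, and its
difference from any member of $E_{r+1}^*$ is unbounded on $U_1$. So
$(M_0)$ fails.

Let $(F_n)$ be any defining sequence of $E$, ordered by
non-conflicting solid ordering cones, and form $g_l$ and $f_n$ as in
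Section 2. By the factorization theorem, each $E_n$ embeds
continuously in some $F_k$, and conversely. By (1), all $g_l$ with
$l$ large are bounded on one 0-neighborhood of $E_1$. Hence they
vanish on $E_1\cap\ker\pi$, where $\pi:E\rightarrow E_{N+1}$ is the
continuous projection onto the first $N$ factors and $N$ does not
depend on $l$. This subspace is dense in $E_k\cap\ker\pi$ for every
$k$. So, on any given step, $g_l=g_l\circ\pi$ for all large $l$.

Choose $q$ with $E_{N+1}\subset F_q$. For $n\geq q$ we have
$f_{n+1}=f_{n+1}\circ\pi$, so $f_{n+1}$ does not vanish on $F_n$. By
Lemma 2.2 there is $f\in E^*$ satisfying (3). For large $l$, the
functional $G=g_l\circ\pi\in E^*$ satisfies (4) with $F_q$ in place
of $E_q$. The last paragraph of the proof of Theorem 2.2 now shows
that every weakly countably compact subset of $E$ is lastingly
solvable with respect to $(F_n)$.

\vskip 18pt
\noindent{\bf References}\vskip 6pt
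\begin{description}
\item{[1]} J. H. Qiu, Non-conflicting ordering cones and vector
optimization in inductive limits, arXiv:1312.2663 (2013).
\item{[2]} J. M. Borwein, On the existence of Pareto efficient
points, Math. Oper. Res. {\bf 8} (1983) 64-73.
\item{[3]} A. Sterna-Karwat, On existence of cone-maximal points in
real topological linear spaces, Israel J. Math. {\bf 54} (1986)
33-41.
\item{[4]} D. T. Luc, Theory of Vector Optimization, Springer,
Berlin, 1989.
\item{[5]} Y. Han, Cone sequential compactness, weak minimal point
sets, and applications to set optimization problems, arXiv:2612.31957
(2026).
\item{[6]} V. S. Retakh, Subspaces of a countable inductive limit,
Soviet Math. Dokl. {\bf 11} (1970) 1384-1386.
\item{[7]} V. P. Palamodov, Homological methods in the theory of
locally convex spaces, Russian Math. Surveys {\bf 26} (1971) 1-64.
\item{[8]} D. Vogt, Regularity properties of (LF)-spaces, in:
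Progress in Functional Analysis, North-Holland Math. Stud. 170,
North-Holland, Amsterdam, 1992, pp. 57-84.
\item{[9]} J. C. D\'{\i}az, S. Dierolf, On duals of weakly acyclic
(LF)-spaces, Proc. Amer. Math. Soc. {\bf 125} (1997) 2897-2905.
\item{[10]} K. D. Bierstedt, An introduction to locally convex
inductive limits, in: Functional Analysis and its Applications, World
Scientific, Singapore, 1988, pp. 35-133.
\item{[11]} B. Cascales, J. Orihuela, On compactness in locally
convex spaces, Math. Z. {\bf 195} (1987) 365-381.
\item{[12]} J. Wengenroth, Acyclic inductive spectra of Fr\'echet
spaces, Studia Math. {\bf 120} (1996) 247-258.
\item{[13]} K. D. Bierstedt, R. Meise, W. H. Summers, K\"othe sets
and K\"othe sequence spaces, in: Functional Analysis, Holomorphy and
Approximation Theory, North-Holland Math. Stud. 71, North-Holland,
Amsterdam, 1982, pp. 27-91.
\item{[14]} G. K\"othe, Topological Vector Spaces I, Springer,
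Berlin, 1969.
\end{description}

\end{document}
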